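# Complete Conservation Laws for Symmetric Unitary Dynamics of Many Copies of a Mixed State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric unitary dynamics conserves the charge statistics and the spectrum of a state, but for mixed states these do not decide which transitions are possible. We find necessary and sufficient conditions in the i.i.d. regime with vanishing trace-distance error, for arbitrary states of finite-dimensional systems carrying nonprojective unitary representations of a compact Lie group. A symmetric unitary can turn $n$ copies of one state into $rn+O(1)$ copies of another exactly when three sets of data are conserved. The first consists of the symmetry subgroup and the metric adjusted quantum geometric tensors (QGTs), which govern reversible conversion by covariant channels. The second consists of the means and covariances of the charges and the surprisal. The third is a group of periods, together with its phases. No fixed finite subset of the QGTs suffices, even for $U(1)$ states with identical spectra and charge statistics. We also determine when i.i.d. symmetric ancillas, required to end in an uncorrelated i.i.d. symmetric state, make a reversible conversion unitary. They always do for Abelian groups, but not for $SU(2)$. The proof combines a local limit theorem, the conjugacy of matrix approximations to injective von Neumann algebras, and a gluing argument that needs no measurement.

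## I. Introduction

A conservation law excludes a transition without any equation of motion being solved. A list of such laws is complete if any two states that agree on the list are connected by an allowed evolution. For a closed quantum system with a continuous symmetry, two lists are familiar: Noether's theorem fixes the statistics of the charges, and unitarity fixes the spectrum.

The resource theory of asymmetry has shown how far these lists go. For compact connected groups, Marvian and Spekkens proved that charge statistics are complete for pure states and incomplete for mixed states [1,2]. Every measure of asymmetry gives a further conservation law. This leaves open which of those laws matter for a large system.

For open systems in the i.i.d. regime, the relevant measures are now known. Pure-state conversion is governed by the variance for $U(1)$ [3–5] and by the QGT for compact Lie groups [6]. Yamaguchi and Tajima settled the mixed-state problem with a one-parameter family of metric adjusted QGTs [7], and the qubit case was obtained independently [8]. Their theorem has since been combined with thermodynamic constraints [9]. It implies that two states are reversibly interconvertible when they have the same symmetry subgroup and proportional, nonzero QGT families.

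Reversible conversion by channels, however, may use an environment. The protocol of Ref. [7] measures some copies, discards others, and ignores the part of each charge that commutes with the state. A closed system can do none of this. Earlier results on unitary conversion cover other situations. Entropy and mean charges are the only invariants if one allows a small ancilla that breaks the symmetry, or dynamics that respects it only approximately [10,11]. Without any symmetry, the variance of the surprisal controls reversibility at second order [12,13]. For pure $U(1)$ states, the protocols of Refs. [3–5] are unitary up to a shift of the charge.

In this work we give a complete list of conservation laws for many copies of an arbitrary finite-dimensional state under a compact Lie group. Beyond the QGTs and the symmetry subgroup, it contains finitely many cumulants and one arithmetic condition.

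The list has two further consequences. First, the QGTs supply infinitely many laws that are independent of the charge statistics and the spectrum. Second, Abelian and non-Abelian symmetries differ. For Abelian groups, every reversible conversion becomes unitary once i.i.d. symmetric ancillas are attached to both sides. For $SU(2)$ this can fail, because the QGTs do not fix the anisotropy of the charge fluctuations.

The proof has three ingredients. We refine the quantum central limit theorem [14] to a local limit theorem by the Fourier method [15]. We turn equality of local traces into an intertwiner for the symmetry subgroup, using Connes' theorem [16]. We then extend this intertwiner to the whole group through a fidelity, generalizing the pure-state formula of Ref. [2].

## II. Preliminaries

### A. Closed conversion

Let $U,U'$ be continuous nonprojective unitary representations of a compact Lie group $G$ on finite-dimensional spaces $\mathcal H,\mathcal H'$. Primes denote output quantities. In exponential coordinates $u\in\mathbb R^p$, where $p=\dim G$, we write $U_{g(u)}=e^{iX(u)}$ with $X(u)=\sum_i u_iX_i$. The $X_i$ are the charges. The symmetry subgroup of a state is $\mathrm{Sym}_G(\rho)=\{g:U_g\rho U_g^\dagger=\rho\}$, and $\rho$ is symmetric if this is all of $G$.

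Fix $r>0$. Let $n$ run through an infinite set of positive integers, and let $m=m(n)$ be positive integers with $m-rn$ bounded. Put $\rho_n=\rho^{\otimes n}$ and $\rho'_n=\rho'^{\otimes m}$. A *closed conversion* from $\rho$ to $\rho'$ is a sequence of unitaries $V_n$ on $\mathcal H^{\otimes n}\oplus\mathcal H'^{\otimes m}$ that commute with the action of $G$ and satisfy

$$\|V_n(\rho_n\oplus0)V_n^\dagger-0\oplus\rho'_n\|_1\to0. \tag{1}$$

The direct sum only serves to compare systems of different sizes.

### B. Metric adjusted quantum geometric tensor

For $\rho=\sum_k\mu_k|k\rangle\langle k|$ and $0<q<1$, the tensor of Ref. [7] is

$$(\mathcal Q^q_\rho)_{ij}=q(1-q)\sum_{\mu_k+\mu_l>0}\frac{(\mu_k-\mu_l)^2\langle l|X_i|k\rangle\langle k|X_j|l\rangle}{(1-q)\mu_l+q\mu_k}. \tag{2}$$

Its limit at $q=1$ is $(\mathcal Q^1_\rho)_{ij}=\operatorname{Tr}\rho X_i(I-\Pi)X_j$, where $\Pi$ projects onto the support of $\rho$. The tensors are additive under tensor products and vanish on symmetric states.

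### C. Cumulants and periods

Let $X_0=-\ln\rho$ be the surprisal. All functions of $\rho$ are set to zero on its kernel. For $0\le i,j\le p$, define

$$(M_\rho)_i=\operatorname{Tr}\rho X_i,\qquad(\Sigma_\rho)_{ij}=\operatorname{Re}\operatorname{Tr}\rho\bar X_i\bar X_j,\qquad\bar X_i=X_i-(M_\rho)_i. \tag{3}$$

These quantities are additive, and $(M_\rho)_0$ is the entropy. Define also

$$\chi_\rho(g,t)=\operatorname{Tr}U_g\rho^{1-it},\qquad N_\rho=\{(g,t)\in G\times\mathbb R:|\chi_\rho(g,t)|=1\}. \tag{4}$$

By the Cauchy–Schwarz inequality, $(g,t)\in N_\rho$ exactly when $U_g\rho^{-it}$ acts as a phase on the support of $\rho$. Hence the *period group* $N_\rho$ is a closed subgroup of $\mathrm{Sym}_G(\rho)\times\mathbb R$, and $N_{\rho\otimes\alpha}=N_\rho\cap N_\alpha$.

## III. Main results

**Theorem 1 (Complete conservation laws).** *In the setting of Sec. II A, a closed conversion from $\rho$ to $\rho'$ exists if and only if the following three conditions hold.*

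*(A) $\mathrm{Sym}_G(\rho)=\mathrm{Sym}_G(\rho')$, and $\mathcal Q^q_\rho=r\mathcal Q^q_{\rho'}$ for all $q\in[1/2,1]$.*

*(B) $M_\rho=rM_{\rho'}$ and $\Sigma_\rho=r\Sigma_{\rho'}$.*

*(C) $N_\rho=N_{\rho'}$, and $\chi_\rho^n-\chi_{\rho'}^m\to0$ pointwise on this group.*

*If $U=U'$ and $m=n$, the unitaries can be chosen to act on $\mathcal H^{\otimes n}$ itself.*

When the tensors do not all vanish, (A) is the criterion of Ref. [7] for reversible conversion by covariant channels. Conditions (B) and (C) are what closing the system adds. No higher cumulant of the charges and no further Rényi entropy gives a constraint.

Condition (C) is automatic if each state has a trivial symmetry subgroup and the differences of the logarithms of its nonzero eigenvalues lie in no lattice $c\mathbb Z$. For spin-$1/2$ systems it includes the requirement that $n$ and $m$ have equal parity. For pure states $\Sigma$ is determined by $\mathcal Q^1$, so only the mean charges and the phases in (C) are added to (A).

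The QGTs cannot be replaced by the familiar laws, even if those are imposed exactly. Note that $\chi_\rho(g,0)$ determines all moments of the charges, and $\chi_\rho(e,t)$ determines the nonzero spectrum.

**Proposition 2 (Infinitely many independent laws).** *For every finite set $P\subset[1/2,1]$ there are states $\rho,\rho'$ of one $U(1)$ system, with trivial symmetry subgroups, such that $\chi_\rho=\chi_{\rho'}$ and $\mathcal Q^q_\rho=\mathcal Q^q_{\rho'}$ for all $q\in P$, but no closed conversion with $m=n$ exists.*

## IV. Reversibility and unitarity

### A. Symmetric ancillas

Let $G$ act trivially on the index $0$ in Eq. (3), and by the adjoint representation on the other indices.

**Corollary 3.** *Let $m=\lfloor rn\rfloor$. There are finite-dimensional symmetric states $\alpha,\alpha'$ and a closed conversion from $\rho\otimes\alpha$ to $\rho'\otimes\alpha'$ if and only if (A) holds and both $M_\rho-rM_{\rho'}$ and $\Sigma_\rho-r\Sigma_{\rho'}$ are $G$-invariant. For Abelian $G$, the criterion is (A) alone.*

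For Abelian groups, a reversible conversion therefore need leave neither asymmetry nor correlations in its environment.

### B. Example: quantum clocks

Let $\sigma$ be the qutrit clock of Ref. [7]. It has energies $0,1,2$, and eigenvalues $3/4$ and $1/4$ with eigenvectors $(1,\sqrt2,1)/2$ and $(1,0,-1)/\sqrt2$. Let $\tau_\pm$ and $\tau$ be qubits with energies $0,1$ and Bloch vectors $(1/2,0,\pm\sqrt3/2)$ and $(1/2,0,0)$. Put $\rho'=\tau_+\otimes\tau_-\otimes\tau\otimes\tau$. The tensors computed in Ref. [7] give

$$\mathcal Q^q_\sigma=\mathcal Q^q_{\rho'}=\frac18+\frac{2q(1-q)}{(1+2q)(3-2q)}.$$

Thus $\sigma$ and $\rho'$ are reversibly interconvertible at rate one. Their entropies differ, so the conversion cannot be closed.

Now attach $\alpha=\operatorname{diag}(3/4,1/4)$, with both levels at energy $1$. The states $\sigma\otimes\alpha$ and $\rho'$ have trivial symmetry subgroups and the same nonzero spectrum. Both have mean energy $2$, energy variance $5/8$, and zero covariance between energy and surprisal. Theorem 1 gives a closed conversion with $m=n$. It is exact for no $n$, since the two energy ranges are $[n,3n]$ and $[0,4n]$.

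### C. A non-Abelian obstruction

Let $G=SU(2)$, and write $|j,j\rangle$ for the spin-$j$ coherent state along $z$.

**Proposition 4.** *The states*

$$\rho=|1,1\rangle\langle1,1|,\qquad\rho'=\tfrac12|0,0\rangle\langle0,0|+\tfrac12|2,2\rangle\langle2,2|$$

*satisfy (A) with $r=1$. If symmetric unitaries turn $\rho^{\otimes n}\otimes\alpha_n$ into $\rho'^{\otimes n}\otimes\alpha'_n$ with vanishing error, for any finite-dimensional symmetric states $\alpha_n,\alpha'_n$, then $\operatorname{Tr}(\alpha_n\mathbf J^2)/n\to\infty$.*

*Proof.* Both symmetry subgroups consist of the rotations about $z$. Only support–kernel terms contribute to Eq. (2), and the contribution of $|j,j\rangle$ is linear in $j$. This gives (A).

Both states have mean spin $(0,0,1)$ and $\operatorname{Var}J_x=1/2$, while $\operatorname{Var}J_z$ is $0$ for $\rho$ and $1$ for $\rho'$. Fix $u\ne0$, and let $a_n,a'_n$ be the expectations of a rotation by $u/\sqrt n$ in $\alpha_n,\alpha'_n$. They do not depend on the axis. Symmetric unitaries conserve expectations of rotations, so the axes $x$ and $z$ give

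$$a_n-a'_n\to0,\qquad a_n-e^{-u^2/2}a'_n\to0.$$

Hence $a_n\to0$. Since $|1-a_n|\le u^2\operatorname{Tr}(\alpha_nJ_z^2)/2n$ and $u$ is arbitrary, the claim follows. ∎

## V. Proof sketch

### A. Converse part

Traces that contain two group elements and two complex powers of $\sqrt\rho$ are multiplicative and invariant under symmetric unitaries. They are also continuous in trace distance, uniformly in the dimension. Their values of modulus one give the two subgroups, and their second-order expansions give the cumulants and the QGTs.

### B. Direct part

Let $H$ be the common symmetry subgroup. We first construct an $H$-equivariant map that matches the two states and the fluctuations of all charges. To do so, we cut the joint spectrum of the highest weight and the surprisal into bounded cells. By (A)–(C), the two systems have asymptotically equal traces on a typical cell. The limit algebra is injective, so the two systems are approximately unitarily conjugate there.

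We then pass from $H$ to $G$. The best overlap attainable by a $G$-equivariant map is a fidelity between two integral operators on $G$. Their kernels agree within distance of order $n^{-1/2}$ from $H$ and decay farther away. A smoothing argument shows that the fidelity tends to one.

## VI. Conclusion

For many copies of a finite-dimensional state, symmetric unitary dynamics has exactly the invariants (A)–(C). Metric adjusted QGTs, introduced as monotones for open systems, thus supply the continuous conservation laws missing from the charge statistics and the spectrum.

Our proof uses compactness. It gives no rate of convergence in Eq. (1), and it imposes no locality on the unitaries. We leave both questions open.

---

# Supplemental Material

We write $\|\cdot\|_s$ for Schatten norms and $\|\cdot\|$ for the operator norm. Haar measures on compact groups are normalized. Constants never depend on $n$.

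## A. Tools and the correlation spectrum

We use the following standard facts.

**(F1)** For positive matrices, $\|A^{1/2}-B^{1/2}\|_2^2\le\|A-B\|_1$ and $\|A^{1/2}-B^{1/2}\|_4^2\le\|A-B\|_2$. If $f$ has Lipschitz constant $c$, then $\|f(A)-f(B)\|_2\le c\|A-B\|_2$ [17].

**(F2)** For states $\rho,\rho'$, the Cauchy–Schwarz inequality gives $\|\rho'^{1/4}Y\rho^{1/4}\|_2^2\le\|Y\|\,\|Y\sqrt\rho\|_2$.

**(F3)** Twisted group C\*-algebras of $\mathbb R^k$ are nuclear. Nuclearity passes to unitizations, to crossed products by amenable groups, and to hereditary subalgebras. Every representation of a nuclear algebra generates an injective von Neumann algebra. Von Neumann subalgebras of an injective algebra with a faithful normal tracial state are injective [18]. Injective algebras with separable predual are hyperfinite [16].

**(F4)** Let $\mathcal M$ be a tracial ultraproduct of matrix algebras. Two countable families in $\mathcal M$ that have equal \*-moments and generate hyperfinite algebras are conjugate by a unitary of $\mathcal M$. This unitary is represented by a sequence of unitary matrices. Indeed, embeddings of a finite-dimensional algebra into a finite factor are conjugate when their traces agree, and a diagonal argument passes to the limit (see Ref. [19]).

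For $x\ge0$ and $1\le i,j\le p$, define

$$C_\rho(x)_{ij}=\sum_{\mu_l>0,\ \mu_k=x\mu_l}\mu_l\langle l|\bar X_i|k\rangle\langle k|\bar X_j|l\rangle .$$

**Lemma A.1.** *We have $C_\rho(x)=rC_{\rho'}(x)$ for all $x\ge0$ if and only if $\mathcal Q^q_\rho=r\mathcal Q^q_{\rho'}$ on $[1/2,1]$ and $(\Sigma_\rho)_{ij}=r(\Sigma_{\rho'})_{ij}$ for $i,j\ge1$.*

*Proof.* The charge block of $\Sigma_\rho$ is $\operatorname{Re}\sum_{x\ge0}C_\rho(x)$, and

$$\mathcal Q^q_\rho=qC_\rho(0)+(1-q)C_\rho(0)^\top+\sum_{x>0}\frac{q(1-q)(1-x)^2}{1-q+qx}C_\rho(x).$$

This proves one direction. Conversely, this rational function of $q$ is determined by its values on $[1/2,1]$. Its value at $q=1$ is $C_\rho(0)$. For $x\ne0,1$, its residue at $q=1/(1-x)$ is a nonzero multiple of $C_\rho(x)$. The remaining matrix $C_\rho(1)$ is real, so $\Sigma_\rho$ determines it. ∎

## B. Converse part

Define

$$\Phi_\rho(g,g';t,t')=\operatorname{Tr}\big(\rho^{1/2-it}U_g\,\rho^{1/2-it'}U_{g'}\big).$$

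This function is multiplicative under tensor products and invariant under symmetric unitaries. The map $x\mapsto x^{1-2it}$ has Lipschitz constant $|1-2it|$ on $[0,\infty)$. Hence Eq. (1) and (F1) imply

$$\Phi_\rho^n-\Phi_{\rho'}^m\to0, \tag{B.1}$$

uniformly in $g,g'$ and in bounded $t,t'$.

The number $\Phi_\rho(g,g^{-1};0,0)$ lies in $[0,1]$ and equals $1$ exactly on $\mathrm{Sym}_G(\rho)$. Thus the symmetry subgroups agree. Since $\Phi_\rho(g,e;t,0)=\chi_\rho(g,t)$, Eq. (B.1) also gives (C).

For bounded $\xi=(u_0,u)$, Taylor expansion gives

$$\chi_\rho\big(g(u/\sqrt n),u_0/\sqrt n\big)^n=\exp\big(i\sqrt n\,M_\rho\cdot\xi-\tfrac12\xi^\top\Sigma_\rho\xi\big)+o(1).$$

Comparing moduli in Eq. (B.1) gives $\Sigma_\rho=r\Sigma_{\rho'}$. Comparing phases, uniformly in bounded $\xi$, gives $nM_\rho-mM_{\rho'}=o(\sqrt n)$. This proves (B).

Finally take $g=g(u/\sqrt n)$ and $g'=g(u'/\sqrt n)$. Divide $\Phi_\rho(g,g';-t,t)^n$ and $\chi_\rho(gg',0)^n$ by $\chi_\rho(g,0)^n\chi_\rho(g',0)^n$, which stays away from zero. The quotients tend respectively to

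$$\exp\Big(-\sum_{x>0}x^{1/2-it}\,u^\top C_\rho(x)u'\Big),\qquad\exp\Big(-\sum_{x\ge0}u^\top C_\rho(x)u'\Big).$$

For the output, the same limits hold with $rC_{\rho'}$ in place of $C_\rho$. Since $u,u',t$ are arbitrary, $C_\rho=rC_{\rho'}$. Lemma A.1 completes (A). ∎

## C. Direct part

Assume (A)–(C), and put $H=\mathrm{Sym}_G(\rho)$. Let $R_n,R'_n$ be the supports of $\rho_n,\rho'_n$. On these spaces define

$$w_n(u)=\big(e^{iY(u)/\sqrt n}\big)^{\otimes n},\qquad w'_n(u)=\big(e^{iY'(u)/\sqrt n}\big)^{\otimes m},$$

where $Y(u)=\Pi\bar X(u)\Pi$ and $Y'(u)=\Pi'\bar X'(u)\Pi'$. The following proposition is proved in Sec. D.

**Proposition C.1.** *There are $H$-equivariant contractions $W_n:R_n\to R'_n$ such that, for every $u\in\mathbb R^p$,*

$$\operatorname{Tr}\big(\sqrt{\rho'_n}\,W_n\sqrt{\rho_n}\,W_n^\dagger\big)\to1,\qquad\big\|(W_nw_n(u)-w'_n(u)W_n)\sqrt{\rho_n}\big\|_2\to0 .$$

### 1. Comparison of kernels

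We suppress $n$ in most symbols below. Let $L_h$ be the action of $H$ on $\mathcal K=R_n\oplus R'_n$. The maps

$$J\xi=\big((I-W^\dagger W)^{1/2}\xi,\ W\xi\big),\qquad J'\xi'=(0,\xi')$$

are equivariant isometries into $\mathcal K$ with $J'^\dagger J=W$. Put

$$Z=J\rho_n^{1/4}J^\dagger,\qquad E(g)=J\rho_n^{1/4}U_g^{\otimes n}\rho_n^{1/4}J^\dagger,$$

and define $Z',E'$ likewise. The first limit in Proposition C.1 says that $\|Z^2-Z'^2\|_2\to0$. By (F1), $\|Z-Z'\|_4\to0$.

**Lemma C.2.** *With $b=\dim G-\dim H$,*

$$\int_G\big(\|E(g)\|_2^2+\|E'(g)\|_2^2\big)dg=O(n^{-b/2}),\qquad\int_G\|E(g)-E'(g)\|_2^2\,dg=o(n^{-b/2}).$$

*Proof.* The orbit of $\sqrt\rho$ is an embedded copy of $G/H$. Therefore

$$\|E(g)\|_2^2=\big(1-\tfrac12\|U_g\sqrt\rho\,U_g^\dagger-\sqrt\rho\|_2^2\big)^n\le e^{-cn\operatorname{dist}(g,H)^2},$$

and likewise for $E'$. This gives the first estimate.

Since $E(gh)=E(g)L_h$ and $E'(gh)=E'(g)L_h$, the second integrand is a function on $G/H$. By dominated convergence, it suffices to show that it tends to zero at $g=g(u/\sqrt n)$ for each fixed $u$.

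Let $\mathsf A=(\Pi U_g\Pi)^{\otimes n}$ and $c_n=\exp(i\sqrt n\operatorname{Tr}\rho X(u)-u^\top\mathcal Q^1_\rho u/2)$. By Taylor expansion, the squared norms of $\mathsf A\sqrt{\rho_n}$ and $c_nw_n(u)\sqrt{\rho_n}$, and their inner product, all tend to $e^{-u^\top\mathcal Q^1_\rho u}$. Their difference therefore tends to zero. By (A) and (B), the same holds for the output with the same $c_n$.

Now use (F2), Hölder's inequality and $\|Z-Z'\|_4\to0$. Up to errors that vanish in $\|\cdot\|_2$,

$$E(g)\approx c_nZ'Jw_n(u)J^\dagger Z=c_nJ'\rho_n'^{1/4}\,Ww_n(u)\,\rho_n^{1/4}J^\dagger,$$

$$E'(g)\approx c_nZ'J'w'_n(u)J'^\dagger Z=c_nJ'\rho_n'^{1/4}\,w'_n(u)W\,\rho_n^{1/4}J^\dagger .$$

The difference tends to zero by (F2) and Proposition C.1. ∎

### 2. Gluing

Let $A=\sqrt{\rho_n}J^\dagger:\mathcal K\to\mathcal H^{\otimes n}$, and define

$$B:L^2(G,\mathcal K)\to\mathcal H^{\otimes n},\qquad B\xi=\int_GU_g^{\otimes n}A\,\xi(g)\,dg .$$

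Then $\|B\|_2=\|A\|_2=1$. Moreover $B^\dagger B=ZKZ$, where $K$ is the integral operator with kernel $E(g^{-1}g')$. Define $A',B',K'$ likewise. We claim that

$$\|B^\dagger B-B'^\dagger B'\|_1\to0. \tag{C.1}$$

Fix $\delta>0$ and a complement $\mathfrak m$ of the Lie algebra of $H$. Choose $\theta$ uniformly in the ball of radius $\delta/\sqrt n$ in $\mathfrak m$, and choose $h$ uniformly in $H$. For large $n$, the element $k=g(\theta)h$ determines $(\theta,h)$. Its probability density $\varphi$ on $G$ satisfies $\|\varphi\|_2^2\le\|\varphi\|_\infty=O((\sqrt n/\delta)^b)$. Define a contraction on $L^2(G,\mathcal K)$ by

$$(F\xi)(g)=\int_G\varphi(k)\,e^{-in\operatorname{Tr}\rho X(\theta)}L_h^\dagger\,\xi(gk^{-1})\,dk .$$

Since $U_h^{\otimes n}A=AL_h$, a change of variables gives

$$\|BF-B\|_2\le\sup_\theta\big\|\big(e^{-in\operatorname{Tr}\rho X(\theta)}U_{g(\theta)}^{\otimes n}-I\big)\sqrt{\rho_n}\big\|_2=O(\delta).$$

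The same bound holds for $B'F-B'$, because $nM_\rho-mM_{\rho'}$ is bounded.

If a Hermitian operator $Y$ on $\mathcal K$ commutes with every $L_h$, then it commutes with $F$, and

$$\|YF\|_4^4\le\operatorname{Tr}(F^\dagger FY^4)=\|\varphi\|_2^2\,\|Y\|_4^4 .$$

This applies to $Z$, $Z'$ and $Z-Z'$, and $\|Z\|_4=\|Z'\|_4=1$. Telescoping and applying Hölder's inequality with exponents $(4,2,4)$ gives

$$\|F^\dagger(ZKZ-Z'K'Z')F\|_1\le\|\varphi\|_2\Big(\|K-K'\|_2+\|Z-Z'\|_4\big(\|K\|_2+\|K'\|_2\big)\Big).$$

The right side tends to zero by Lemma C.2. Removing $F$ on the left costs $O(\delta)$. Letting $\delta\to0$ proves Eq. (C.1).

The fidelity of the density operators $B^\dagger B$ and $B'^\dagger B'$ is $\|B'B^\dagger\|_1$, which therefore tends to one. The operator

$$B'B^\dagger=\int_GU_g'^{\otimes m}A'A^\dagger(U_g^{\otimes n})^\dagger\,dg$$

is $G$-equivariant, and so is the partial isometry $V$ in its polar decomposition. Hence

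$$\operatorname{Tr}\big((VA)^\dagger A'\big)=\operatorname{Tr}(V^\dagger B'B^\dagger)=\|B'B^\dagger\|_1\to1 .$$

Thus $\|VA-A'\|_2\to0$, and consequently $\|V\rho_nV^\dagger-\rho'_n\|_1\to0$. The unitary

$$V_n=\begin{pmatrix}I-V^\dagger V&V^\dagger\\V&I-VV^\dagger\end{pmatrix}$$

satisfies Eq. (1). If $U=U'$ and $m=n$, then $V$ lies in the finite-dimensional commutant of $U^{\otimes n}$ and extends to a unitary there. This proves Theorem 1, given Proposition C.1. ∎

## D. Proof of Proposition C.1

### 1. Fluctuation operators and local traces

From now on, all operators act on the supports. Replace $H$ by its image in the product of the unitary groups of the two single-copy supports. The group $H\times\mathbb R$ acts by $\mathsf R(h,t)=U_h\rho^{-it}$ and by $\mathsf R'$, with tensor powers $\mathsf R_n,\mathsf R'_n$.

The common period group $N$ is now central in $H\times\mathbb R$. Indeed, if $(h,t)\in N$, then $h$ acts as multiples of $\rho^{it}$ and $\rho'^{it}$. Let $\mathfrak n$ be the Lie algebra of $N$, and put

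$$D=\dim H+1-\dim N .$$

Consider the pairs $(Y(u),Y'(u))$ and $(\bar X_0,\bar X'_0)$. Let $\mathcal V$ be the real span of their conjugates under $(\rho^{-it},\rho'^{-it})$, $t\in\mathbb R$. This is a finite-dimensional space on which $H\times\mathbb R$ acts orthogonally. We have

$$\operatorname{Tr}\big(\rho Y(u)\rho^{-it}Y(u')\rho^{it}\big)=\sum_{x>0}x^{-it}u^\top C_\rho(x)u'.$$

Write elements of $\mathcal V$ as $v=(Y_v,Y'_v)$. Lemma A.1 and (B) then give

$$\langle v,v'\rangle:=\operatorname{Tr}\rho Y_vY_{v'}=r\operatorname{Tr}\rho'Y'_vY'_{v'} .$$

Extend $w_n,w'_n$ to $\mathcal V$ by the formulas of Sec. C. Taylor expansion gives, for input and output alike,

$$\operatorname{Tr}\rho_nw_n(v_1)\cdots w_n(v_k)\to\exp\Big(-\tfrac12\sum_j\langle v_j,v_j\rangle-\sum_{j<l}\langle v_j,v_l\rangle\Big). \tag{D.1}$$

The limit is unchanged if adjacent factors $w_n(v)w_n(v')$ are replaced by $e^{-i\operatorname{Im}\langle v,v'\rangle}w_n(v+v')$.

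Consider the continuous compactly supported functions on $\mathcal V$ whose orbit under $H\times\mathbb R$ spans a finite-dimensional space. They are dense in $L^1(\mathcal V)$ by the Peter–Weyl theorem. They form a \*-algebra under

$$(f*f')(v)=\int f(v')f'(v-v')e^{-i\operatorname{Im}\langle v',v\rangle}dv',\qquad f^*(v)=\overline{f(-v)} .$$

Let $\mathcal S$ be this algebra with a unit adjoined. Put $w_n(f)=\int f(v)w_n(v)\,dv$, and send the unit to $I$.

Let $T$ be a maximal torus of the identity component $H_0$, with Lie algebra $\mathfrak t$. Let $S$ be the centralizer of $T$ in $H$, so that $S/T$ is finite. Let $\mathcal W$ be the normalizer of $T$ in $H$ modulo $S$. This finite group acts faithfully on $\mathfrak t$. Choose $\zeta\in\mathfrak t$ with trivial stabilizer, and use it to define the positive roots.

For a dominant weight $\lambda$, let $d_\lambda$ be the dimension of the corresponding irreducible $H_0$-module. Let $P_\lambda$ project onto the highest-weight vectors of weight $\lambda$. Write $\hat s=-\ln\rho_n$.

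**Lemma D.1 (Local traces).** *The following estimates are uniform in $\lambda$, $s\in\mathbb R$ and $h\in H$.*

*(a) The projection $P_\lambda1_{[s,s+1]}(\hat s)$ and its primed version have rank $O(e^sd_\lambda n^{-D/2})$.*

*(b) Fix $f_1,\dots,f_k\in\mathcal S$ with product $f$, and fix $\phi\in C_c(\mathbb R)$. The numbers*

$$\operatorname{Tr}\big[w_n(f_1)\cdots w_n(f_k)U_h^{\otimes n}P_\lambda\phi(\hat s-s)\big],\qquad\operatorname{Tr}\big[w_n(f)U_h^{\otimes n}P_\lambda\phi(\hat s-s)\big]$$

*and their primed versions differ from one another by $o(e^sd_\lambda n^{-D/2})$.*

*Proof.* Consider $\operatorname{Tr}\rho_nw_n(v_1)\cdots w_n(v_k)\mathsf R_n(\gamma)$, with the $v_j$ bounded and $\gamma$ in a compact subset of $H\times\mathbb R$. Away from $N$ it is exponentially small. Near $N$, write $\gamma=\exp(\xi/\sqrt n)\nu$, with $\nu\in N$ and $\xi$ in a complement of $\mathfrak n$.

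For a unitary $A$ we have $2-2|\operatorname{Tr}\rho A|=\min_{|z|=1}\|(A-z)\sqrt\rho\|_2^2$. Generators outside $\mathfrak n$ have positive variance. For the single-copy product in our trace, the minimal norm is therefore at least $(c|\xi|-c')/\sqrt n$. So the $n$-copy trace is bounded by a fixed Gaussian in $\xi$.

Up to a phase, $\mathsf R_n(\gamma)$ is $w_n(v_\xi)$, where $v_\xi\in\mathcal V$ is the pair of centered generators. By (B) and (C), the ratio of the input and output phases tends to one for fixed $(\xi,\nu)$. Let $a_n$ be either of the two products in (b). Equation (D.1) and dominated convergence show that, on compact sets,

$$\int|\operatorname{Tr}\rho_na_n\mathsf R_n(\gamma)|\,d\gamma=O(n^{-D/2}),$$

and that the four versions of this trace differ by $o(n^{-D/2})$ in $L^1$.

By Schur orthogonality, $P_\lambda$ is an integral of the representation over $H_0$ against a function bounded by $d_\lambda$. Suppose that $\phi$ has a continuous, compactly supported Fourier transform. Fourier inversion shows that

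$$\operatorname{Tr}\big[\rho_na_nU_h^{\otimes n}P_\lambda\phi(\hat s-s)\big]=O(d_\lambda n^{-D/2}), \tag{D.2}$$

and that its four versions differ by $o(d_\lambda n^{-D/2})$. Taking $a_n=I$, $h=e$ and $\phi\ge1_{[0,1]}$ proves (a), since $\rho_n=e^{-\hat s}$.

For general $\phi$, part (a) bounds the trace in Eq. (D.2) by a constant times $d_\lambda n^{-D/2}\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|\phi|$. In the norm given by this sum, every $\phi\in C_c(\mathbb R)$ is a limit of functions of the preceding type. Such functions are obtained by convolving with a band-limited Schwartz approximate identity. The comparison therefore extends to $C_c(\mathbb R)$. Applying it to $e^x\phi(x)$ proves (b). ∎

### 2. Reduction to highest weights

The open cone

$$\mathcal D=\{\lambda\in\mathfrak t^*:\lambda(\zeta)>\lambda(\omega\zeta)\text{ for all }\omega\in\mathcal W\setminus\{1\}\}$$

lies in the dominant chamber, and its $\mathcal W$-translates are disjoint. Put $P^+=\sum_{\lambda\in\mathcal D}P_\lambda$. Let $R_n^+=P^+R_n$ and $w_n^+(f)=P^+w_n(f)P^+$.

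**Lemma D.2.** *(a) Every $S$-equivariant contraction $R_n^+\to R_n'^+$ extends to an $H$-equivariant contraction $R_n\to R'_n$. There is a constant $\kappa$ such that every $H$-invariant operator $Y$ on the $H$-module generated by $R_n^+$ satisfies*

$$\operatorname{Tr}Y=\kappa\sum_{\lambda\in\mathcal D}d_\lambda\operatorname{Tr}YP_\lambda . \tag{D.3}$$

*(b) For $f\in\mathcal S$ and $\lambda\in\mathcal D$, we have $\|(I-P^+)w_n(f)P_\lambda\|\to0$ as $\operatorname{dist}(\lambda,\partial\mathcal D)\to\infty$, uniformly in $n$. The same holds for the output.*

*Proof.* (a) Let $\tilde S$ be the subgroup of the normalizer of $T$ that preserves the positive roots. Then $H=H_0\tilde S$. The space $R_n^+$ has $\kappa=[\tilde S:S]$ translates under $\tilde S$. They are orthogonal, and they span the highest-weight vectors of the module in question. This gives Eq. (D.3).

An $S$-equivariant map extends to these translates by $\tilde S$-equivariance. By highest-weight theory, it then extends uniquely to an $H_0$-equivariant map of the same norm. Uniqueness shows that the extension commutes with $\tilde S$. Set it to zero on the orthogonal complement.

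(b) We may assume that $f$ has a definite $T$-weight $\beta$. Let $\xi$ be a unit vector in the range of $P_\lambda$, and let $\eta=w_n(f)\xi$. For each raising operator $E_\alpha$, the vector $E_\alpha\eta=[E_\alpha,w_n(f)]\xi$ has norm at most $\|E_\alpha f\|_1$.

Let $\delta_+$ be the half-sum of the positive roots. Consider the component of $\eta$ in irreducible modules of highest weight $\lambda+\beta+\vartheta$, where $\vartheta$ is a sum of positive roots. By the Casimir identity, $\sum_{\alpha>0}E_\alpha^\dagger E_\alpha$ acts on it as

$$(\lambda+\beta+\delta_+,\vartheta)+|\vartheta|^2/2 .$$

For $\vartheta\ne0$, this tends to infinity uniformly in $\vartheta$. Hence $\eta$ is asymptotically in the range of $P_{\lambda+\beta}\le P^+$. ∎

### 3. Typical cells

On $R_n^+$, the weight and the surprisal have a joint spectrum $y=(\lambda,s)\in\mathcal D\times\mathbb R$. Let $p_n$ be their distribution with respect to $\kappa\sum_{\lambda\in\mathcal D}d_\lambda\rho_nP_\lambda$.

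Fix $\varepsilon>0$ and a finite-dimensional $(H\times\mathbb R)$-invariant subspace $\mathcal S_0\subset\mathcal S$. For $f\in\mathcal S_0$, the operator $w_n^+(f)$ shifts $y$ by at most some constant $\ell$.

Let $\Lambda$ be $[S:T]$ times the weight lattice. Its elements extend to characters of $S$ through the transfer homomorphism $S\to T$. For an integer $L$, tile $\mathfrak t^*\times\mathbb R$ by translates of a fundamental parallelepiped of $L(\Lambda\times\mathbb Z)$, with corners in $\Lambda\times\mathbb Z$. We call the tiles *cells* and label each by its base corner $x=(\lambda_x,s_x)$. The *core* of a cell consists of its points at distance at least $\ell+3$ from its boundary.

Call a cell *good* if it lies in $\mathcal D\times\mathbb R$, at distance at least $n^{1/4}$ from the boundary, and satisfies

$$p_n(\text{cell})\ge\varepsilon'd_{\lambda_x}^2n^{-D/2}. \tag{D.4}$$

**Lemma D.3.** *There are $L$, $\varepsilon'>0$ and tilings such that, for large $n$, the cores of the good cells have total $p_n$-mass at least $1-\varepsilon$.*

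*Proof.* Consider the joint law of the highest weight and the surprisal in $\rho_n$. The mean charge is $H$-invariant, so it vanishes on commutators in the Lie algebra of $H$. The Casimir operator built from the centered charges has mean $O(n)$. Its eigenvalue is at least the squared distance of $\lambda$ from the mean charge. The surprisal has variance $O(n)$. Hence, except for mass $\varepsilon/4$, the point $(\lambda,s)$ lies in a ball of radius $O(\sqrt n)$ about the means.

Since $\mathfrak n$ acts by scalars, this point also lies in an affine subspace of dimension $\dim T+1-\dim N$. By Weyl's formula, $d_\lambda^2=O(n^{(\dim H-\dim T)/2})$ on the ball. Summing this bound over the unit cubes that meet both the ball and the subspace gives $O(n^{D/2})$. By Lemma D.1(a), each cube has mass $O(n^{-D/2})$ times the same bound.

For $\omega\ne\omega'$, the vector $\omega\zeta-\omega'\zeta$ is nonzero and orthogonal to the $\mathcal W$-fixed vectors. It is thus not in $\mathfrak n$, and it defines a nonconstant function on the affine subspace. Within the ball, the mass at distance $O(n^{1/4})$ from the hyperplanes $\lambda(\omega\zeta)=\lambda(\omega'\zeta)$ is therefore $O(n^{-1/4})$.

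Every dominant weight off these hyperplanes is $\tilde S$-conjugate to a point of $\mathcal D$, so $p_n$ accounts for the remaining mass. Averaging over the offsets of the tiling shows that some offset leaves mass $O((\ell+3)/L)$ outside the cores. Choose $L$ to make this at most $\varepsilon/4$. The remaining cells that violate Eq. (D.4) have total mass $O(\varepsilon')$, by the count above. Choose $\varepsilon'$ to make this at most $\varepsilon/4$. ∎

Let $\Delta_x$ be the dimension of the spectral subspace of a good cell in $R_n^+$. With constants independent of $n$ and $x$,

$$p_n(\text{cell})\asymp d_{\lambda_x}e^{-s_x}\Delta_x,\qquad\Delta_x\ge c\,e^{s_x}d_{\lambda_x}n^{-D/2}. \tag{D.5}$$

### 4. Conjugacy on a cell

Let $P_x^\circ$ be the spectral projection of the core.

**Lemma D.4.** *Fix $\eta>0$. For large $n$, every good cell admits an $S$-equivariant contraction $W_x$, from its input spectral subspace to its output spectral subspace, for which each of*

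$$W_xe^{-(\hat s-s_x)/2}-e^{-(\hat s'-s_x)/2}W_x,\qquad(I-W_x^\dagger W_x)P_x^\circ,\qquad\big(W_xw_n^+(f)-w_n'^+(f)W_x\big)P_x^\circ$$

*has squared Hilbert–Schmidt norm at most $\eta\Delta_x$, for all $f\in\mathcal S_0$ with $\|f\|_1\le1$.*

*Proof.* Suppose this fails for good cells $x=x_n$ along infinitely many $n$, and take limits along a free ultrafilter on those $n$. Extend $x$ to a character of $\Gamma=S\times\mathbb R$. Put $\tilde{\mathsf R}_n=\bar x\,\mathsf R_n$ on $R_n^+$, and likewise for the output.

A *window* is the spectral projection of $y-x$ for a fixed bounded set. Across a window, $d_\lambda/d_{\lambda_x}\to1$. By Eq. (D.5), each window has rank $O(\Delta_x)$ in both systems, and the errors in Lemma D.1(b) are $o(\Delta_x)$.

Consider the operators

$$\psi_1\,w_n^+(f)\,\tilde{\mathsf R}_n(h)\,\psi_2, \tag{D.6}$$

where $f\in\mathcal S$, $h\in S$, and $\psi_1,\psi_2$ are fixed continuous functions of $y-x$, compactly supported in the interior of the cell. Regard these operators and their primed versions as acting on the direct sum of the two cell subspaces. They define two families in a tracial ultraproduct $\mathcal M$.

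*The families have equal moments.* The map $w_n^+$ is exactly $\Gamma$-covariant, and $\mathcal S$ is spanned by eigenvectors of $T\times\mathbb R$. A word in the operators (D.6) and their adjoints is therefore a finite sum of terms

$$w_n^+(f_1)\cdots w_n^+(f_k)\tilde{\mathsf R}_n(h)\psi,$$

with the same expansion in both systems. Lemma D.2(b) allows us to replace $w_n^+$ by $w_n$ with vanishing error in operator norm. Lemma D.1(b) then shows that the traces agree up to $o(\Delta_x)$.

*The families generate injective algebras.* Consider sequences $\xi_n$ of operators on $R_n^+$ that are bounded in operator norm and have range in some window. Give them the inner product $\lim\operatorname{Tr}(\xi_n^\dagger\xi'_n)/\Delta_x$, and pass to the associated Hilbert space.

Left multiplication by $\tilde{\mathsf R}_n$ defines a unitary representation of $\Gamma$. It is strongly continuous, because its generators are bounded on each window. Left multiplication by $w_n^+(f)$ is bounded by $\|f\|_1$, is covariant, and respects adjoints. It also respects products. To see this, expand $Y^\dagger Y$ for $Y=w_n(f)w_n(f')-w_n(f*f')$. By Lemma D.1(b), its trace on any window is $o(\Delta_x)$, and Lemma D.2(b) transfers this to $w_n^+$.

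We obtain a representation of the crossed product by $\Gamma$ of the unitized twisted group C\*-algebra of $\mathcal V$. This algebra is nuclear by (F3). The expressions (D.6) span a dense subspace of the hereditary subalgebra cut out by the interior of the cell.

That subalgebra preserves the sequences supported in the cell on both sides. Their closure is the $L^2$ space of the ultraproduct of the input cell's matrix algebras, and the operators (D.6) act on it by left multiplication. By (F3), they generate an injective algebra. Padding by zero preserves injectivity, and equality of moments transfers it to the output.

*Construction of $W_x$.* Choose a cutoff $0\le\psi\le1$, supported in the interior of the cell and equal to $1$ at distance at least $1$ from its boundary. Choose $\psi_0$ equal to $1$ on the core and supported at distance at least $\ell+2$ from the boundary. Then $w_n^+(f)\psi_0=\psi w_n^+(f)\psi_0$ for $f\in\mathcal S_0$.

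Apply (F3) and (F4) to the family

$$\psi,\quad\psi_0,\quad e^{-(\hat s-s_x)/2}\psi,\quad\tilde{\mathsf R}_n(h)\psi,\quad w_n^+(f)\psi_0,$$

with $h$ in a countable dense subset of $S$ and $f$ in a basis of $\mathcal S_0$. We obtain a unitary $\mathsf u=(\mathsf u_n)$ that conjugates this family to its primed version. Set $W_x=\psi'\mathsf u_n\psi$, which represents $\mathsf u\psi^2$ in $\mathcal M$.

Up to errors of squared Hilbert–Schmidt norm $o(\Delta_x)$, this contraction intertwines $e^{-(\hat s-s_x)/2}$ and $\tilde{\mathsf R}_n(h)$ with their primed versions. To the same accuracy, $W_x^\dagger W_x\psi_0\approx\psi_0$, and

$$W_xw_n^+(f)\psi_0\approx\mathsf u_nw_n^+(f)\psi_0\approx w_n'^+(f)\psi'_0\mathsf u_n\approx w_n'^+(f)W_x\psi_0 .$$

The estimate for $h$ is uniform on $S$, because the representations are equicontinuous on the cell. Averaging $W_x$ over $S$ therefore makes it exactly equivariant and preserves these estimates. This contradicts the choice of $x_n$. ∎

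### 5. Assembling the cells

Take the direct sum of the $W_x$ over the good cells, and extend it to $W$ by Lemma D.2(a). Let $P^\circ$ project onto the $H$-module generated by their cores. It commutes with $\rho_n$, and $\operatorname{Tr}\rho_nP^\circ\ge1-\varepsilon$.

Equations (D.3) and (D.5) turn a squared error $\eta\Delta_x$ in Lemma D.4 into a contribution $O(\eta)\,p_n(\text{cell})$. Summing over cells gives

$$\|(W\sqrt{\rho_n}-\sqrt{\rho'_n}\,W)P^\circ\|_2^2+\|(I-W^\dagger W)\sqrt{\rho_n}P^\circ\|_2^2=O(\eta).$$

By positivity,

$$\operatorname{Tr}\big(\sqrt{\rho'_n}\,W\sqrt{\rho_n}\,W^\dagger\big)\ge\operatorname{Tr}\big(\sqrt{\rho'_n}\,W\sqrt{\rho_n}P^\circ W^\dagger\big)\ge1-\varepsilon-O(\sqrt\eta).$$

For $f\in\mathcal S_0$ with $\|f\|_1\le1$, put $Y_f=Ww_n(f)-w'_n(f)W$. The norm $\|Y_f\sqrt{\rho_n}P^\circ\|_2$ is unchanged when $f$ is replaced by $hf$, for $h\in H$. Averaging over $h$ and using Eq. (D.3) gives

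$$\|Y_f\sqrt{\rho_n}P^\circ\|_2^2=\kappa\int_H\sum_{\lambda\in\mathcal D}d_\lambda\|Y_{hf}\sqrt{\rho_n}P^\circ P_\lambda\|_2^2\,dh=O(\eta)+o(1),$$

by Lemmas D.2(b) and D.4. The complement of $P^\circ$ adds at most $2\sqrt\varepsilon$ to $\|Y_f\sqrt{\rho_n}\|_2$.

Let $\eta\to0$ first. Then let $\varepsilon\to0$ while $\mathcal S_0$ increases to a dense subspace. A diagonal choice gives contractions $W_n$ that satisfy the first limit of Proposition C.1, with $\|Y_f\sqrt{\rho_n}\|_2\to0$ for every $f\in L^1(\mathcal V)$.

The first limit implies $\|W_n\sqrt{\rho_n}-\sqrt{\rho'_n}\,W_n\|_2\to0$. Finally, let $f$ be a probability density concentrated near $v\in\mathcal V$. By Eq. (D.1), the upper limits of $\|(w_n(v)-w_n(f))\sqrt{\rho_n}\|_2$ and of its primed version can be made arbitrarily small. The second limit follows. ∎

## E. Derivations of the other results in the main text

### 1. Proof of Proposition 2

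Let $k=|P|+1$. Let $\tau$ be a diagonal state on $\mathbb C^{2k}$ whose eigenvalues come in pairs $a_j>b_j>0$ with distinct ratios $b_j/a_j$. Let $O_\theta$ rotate the $j$th pair by an angle $\theta_j\in(0,\pi/2)$. On $\mathbb C^2\otimes\mathbb C^{2k}$, take the charge $|1\rangle\langle1|\otimes I$ and the state

$$\rho_\theta=\tfrac12|+\rangle\langle+|\otimes\tau+\tfrac12|-\rangle\langle-|\otimes O_\theta\tau O_\theta^\top .$$

Its symmetry subgroup is trivial. Its spectrum does not depend on $\theta$, and $|+\rangle$ and $|-\rangle$ have the same charge distribution. Hence $\chi_{\rho_\theta}$ does not depend on $\theta$. Equation (2) gives

$$\mathcal Q^q_{\rho_\theta}=\frac{q(1-q)}4\sum_j\sin^2\theta_j\left[\frac{(a_j-b_j)^2}{(1-q)a_j+qb_j}+\frac{(a_j-b_j)^2}{(1-q)b_j+qa_j}\right].$$

Prescribing the values on $P$ imposes only $k-1$ linear conditions on the $k$ numbers $\sin^2\theta_j$. Two different choices of $\theta$ therefore agree on $P$. The summands have distinct poles, so the two functions of $q$ differ, and (A) fails. ∎

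### 2. Proof of Corollary 3

Let $\mathcal I$ be the vector space of $G$-invariant pairs $(M,\Sigma)$ with $\Sigma$ real symmetric, and write $\mathsf c(\alpha)=(M_\alpha,\Sigma_\alpha)$. A symmetric state has $\mathsf c(\alpha)\in\mathcal I$. Attaching it changes neither the symmetry subgroup nor the QGTs. Necessity therefore follows from Theorem 1.

For sufficiency, we first show that the values $\mathsf c(\alpha)$ of symmetric states contain a ball in $\mathcal I$. For a finite family of irreducible representations, consider the simplex of direct-sum mixtures of their maximally mixed states and one additional invariant pure state. Suppose that an invariant functional $a\cdot M+\operatorname{Tr}(\Xi\Sigma)$, with $\Xi$ symmetric, is constant on every such simplex. Evaluating at the pure state shows that the constant is zero.

Put weight $\epsilon$ on an irreducible representation of dimension $d$, and the rest on the pure state. Let $\operatorname{tr}$ be the normalized trace in that representation, and let $y=\ln(d/\epsilon)$. Dividing the functional by $\epsilon$ gives, as $\epsilon\to0$,

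$$\Xi_{00}y^2+\Big(a_0+2\sum_{i\ge1}\Xi_{0i}\operatorname{tr}X_i\Big)y+a_0+\operatorname{tr}\Big(\sum_{i\ge1}a_iX_i+\sum_{i,j\ge1}\Xi_{ij}X_iX_j\Big)=o(1).$$

Thus $\Xi_{00}=0$, and the trivial representation gives $a_0=0$. The operators $\sum_i\Xi_{0i}X_i$ and $\sum_ia_iX_i+\sum_{ij}\Xi_{ij}X_iX_j$ are invariant and traceless in every irreducible representation. They vanish there by Schur's lemma. The Peter–Weyl and Poincaré–Birkhoff–Witt theorems then give $a=0$ and $\Xi=0$.

Since $\mathcal I$ is finite-dimensional, the image of some single simplex lies in no affine hyperplane. The derivatives of $\mathsf c$ at finitely many interior points therefore span $\mathcal I$. By additivity and the submersion theorem, tensor products of symmetric states realize a ball with some center $z$ and radius $\delta>0$. Their $k$-fold products realize the ball with center $kz$ and radius $k\delta$.

Next choose a full-rank symmetric state $\alpha_0$ on the direct sum of a faithful representation and three trivial ones. Take its three eigenvalues on the trivial summands to have logarithms whose differences are rationally independent. Then $N_{\alpha_0}$ is trivial.

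Let $\alpha'$ be the product of $\alpha_0$ and a symmetric state with cumulants $k'z$, and put $k=\lfloor rk'\rfloor$. By hypothesis, the point

$$r\,\mathsf c(\rho')+r\,\mathsf c(\alpha')-\mathsf c(\rho)-\mathsf c(\alpha_0)$$

belongs to $\mathcal I$. Its distance from $kz$ stays bounded as $k'\to\infty$. For large $k'$, it therefore equals $\mathsf c(\alpha_1)$ for some symmetric state $\alpha_1$.

Set $\alpha=\alpha_0\otimes\alpha_1$. The states $\rho\otimes\alpha$ and $\rho'\otimes\alpha'$ satisfy (A) and (B), and both period groups are trivial. Theorem 1 gives the closed conversion. ∎
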